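# Nearly Tight Vector-Matrix-Vector Query Bounds for Schatten $p$-Norms, $p>2$, at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptive queries $u^TMv$, answered exactly over $\mathbb R$, are needed to estimate the Schatten $p$-norm of an $n\times n$ matrix within a factor $1\pm\varepsilon$. Fix $p>2$ and let $q^*=n^{1-2/p}\varepsilon^{-1-2/p}$. For $\varepsilon$ between $1/n$ and a small constant, we prove a lower bound of $\Omega(q^*/\log n)$, which holds even for arbitrary adaptive linear measurements. We match it up to logarithmic factors when $\varepsilon\le n^{-2/p}$, and for even $p$ already when $\varepsilon\le n^{-1/(p+1)}$. The lower bound comes from a new result on testing the rank of a matrix in Gaussian noise.

## 1. Introduction

Many algorithms in sketching and numerical linear algebra see a matrix only through a few linear measurements. Rashtchian, Woodruff, and Zhu [RWZ20] proposed a systematic study of one such model, in which an algorithm adaptively chooses vectors $u,v$ and receives the number $u^TMv$. We call these $\mathsf{u^TMv}$ queries. Their first application concerns the Schatten norm $\|M\|_p$, the $\ell_p$ norm of the singular values. For $p\ge4$, they show that a constant-factor approximation requires $\Omega(n^{1-2/p})$ queries.

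Their proof replaces $s$ adaptive queries by an $s\times s$ submatrix of a randomly rotated input. Such an argument cannot give a bound above $n$, whatever accuracy is demanded. For even $p$, on the other hand, $O(1/\varepsilon)$ matrix-vector products give a $(1\pm\varepsilon)$-approximation [MMMW21], and these cost $O(n/\varepsilon)$ queries. This leaves a wide gap when $\varepsilon$ is small.

We close the gap at high accuracy. Up to logarithmic factors, the answer is
$$q^*=\frac{n^{1-2/p}}{\varepsilon^{1+2/p}}.$$
For example, the Schatten 4-norm has query complexity $\widetilde\Theta(\sqrt n/\varepsilon^{3/2})$ for $1/n\le\varepsilon\le n^{-1/5}$.

### 1.1. Related work and other queries

- **Non-Adaptive Sketches.** At constant accuracy, the sketching dimension is $\Theta(n^{2-4/p})$ for even $p$ [LNW19, LW16] and $n^{2-o(1)}$ for other finite $p$ [Yan26]. As in [LW16], our hard input is a Gaussian matrix plus a low-rank term.

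- **Streaming and Communication.** For even $p$, the multi-pass algorithm of Braverman et al. [BCK+18] can be run with $O(n^{1-1/(p-1)}/\varepsilon^2)$ queries. When answers have $O(\log n)$ bits, communication complexity gives lower bounds of the forms $\widetilde\Omega(\varepsilon^{-2})$ [CR12] and, through diagonal inputs, $\widetilde\Omega(n^{1-2/p}\varepsilon^{-4/p})$ [WZ12]. The quantity $q^*$ exceeds these by the factors $(n\varepsilon)^{1-2/p}$ and $(1/\varepsilon)^{1-2/p}$.

- **Matrix-Vector Queries.** Hutch++ [MMMW21] estimates a trace by combining low-rank approximation with random probing, and we use both tools. Swartworth and Woodruff [SW23] prove a matrix-vector lower bound for finding the rank of a random projection. Our lower bound concerns a noisy version of this task, with the cost counted in scalar measurements.

- **Adaptive Linear Measurements.** Needell, Swartworth, and Woodruff [NSW22] study semidefiniteness testing in this model and in the $\mathsf{u^TMv}$ model. Kacham and Woodruff [KW23] prove lower bounds on the number of rounds needed to recover a low-rank matrix.

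### 1.2. Our Results

Table 1 lists our bounds. Together they give the following.

**Theorem 1.1.** *Fix a real $p>2$. Suppose that $1/n\le\varepsilon\le n^{-2/p}$, or that $p$ is even and $1/n\le\varepsilon\le n^{-1/(p+1)}$. Then estimating $\|M\|_p$ within a factor $1\pm\varepsilon$ has query complexity $\widetilde\Theta(q^*)$, both for $\mathsf{u^TMv}$ queries and for general linear measurements.*

**Table 1.** Bounds for randomized, adaptive algorithms with exact real answers. Lower bounds allow general linear measurements. Upper bounds use only $\mathsf{u^TMv}$ queries. The norm bounds assume $1/n\le\varepsilon\le\varepsilon_p$ for a constant $\varepsilon_p>0$.

| Problem | Bound | Reference |
|---|---|---|
| Rank $R-1$ vs. $R+1$ in the noise model (3.2), $1000\le R<n$ | $\Omega(\min\{R/(\lambda^2\log n),\ \lambda^{-4}\})$ | Theorem 3.3 |
| Schatten norm, $p>2$ | $\Omega(q^*/\log n)$ | Theorem 3.4 |
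| Schatten norm, $p>2$ | $\widetilde O(q^*+n\varepsilon^{-2/p})$ | Theorem 4.4 |
| Schatten norm, even $p\ge4$ | $\widetilde O(q^*+n^{1-1/(p-1)}\varepsilon^{-2/(p-1)})$ | Theorem 4.4 |

**Lower Bound Techniques.** We plant $R\approx1/\varepsilon$ rank-one spikes in Gaussian noise, so that an accurate norm estimate must count them. An algorithm with nearly $q^*$ queries can detect the spikes and aim later queries at them, so we cannot compare its answers with pure noise.

Instead, we show that the likelihood of the answers is almost log-convex in $R$, which makes ranks $R-1$ and $R+1$ hard to tell apart. The most heavily queried directions contribute a Wishart factor, which we compute exactly. The remaining loss is governed by the posterior mean of a single spike, which we bound with a complex Gaussian integral.

**Upper Bound Techniques.** We write $\|M\|_p^p$ as an integral, over scales, of traces of resolvent powers. Resolvents and stochastic solvers were used to split the spectrum by Musco et al. [MNS+18], and stochastic iterations were used with $\mathsf{u^TMv}$ queries in [NSW22]. We show that such an iteration, with its randomness fixed, behaves like a sketch of the resolvent. We then multiply independent sketches, as in [BCK+18]. At large scales the product has nearly low rank, so its trace is cheap to compute. At small scales random probing suffices.

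**Organization.** Section 2 fixes notation and collects standard facts. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 lists open questions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A *linear measurement* returns $\langle Q,M\rangle=\operatorname{tr}(Q^TM)$ for a chosen real matrix $Q$. A $\mathsf{u^TMv}$ query is the case $Q=uv^T$. Algorithms are randomized and adaptive, use exact real arithmetic, and succeed with probability at least $2/3$.

A *Gaussian* vector or matrix has independent $N(0,1)$ entries. Logarithms are natural. Hidden constants may depend on $p$, and a tilde hides powers of $\log n$.

We use the following known facts.

1. **Poincaré inequality** [BL76]. If a probability measure has density $e^{-W}$ with $\nabla^2W\succeq\alpha I$ and $\alpha>0$, then $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2$.
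2. **Gaussian concentration.** A 1-Lipschitz function of a Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.
3. **Matrix Gaussian bounds** [Tro15]. For symmetric $C,H$ and $g\sim N(0,1)$, we have $\mathbb E\operatorname{tr}e^{C+gH}\le\operatorname{tr}e^{C+H^2/2}$. If $n\times n$ matrices satisfy $\sum P_tP_t^T\preceq\tau I$ and $\sum P_t^TP_t\preceq\tau I$, then $\mathbb E\|\sum\xi_tP_t\|\le\sqrt{2\tau\log 2n}$ for Gaussian $\xi$.
4. **Clarkson–McCarthy inequality** [McC67]. For $p\ge2$, we have $\|A+B\|_p^p+\|A-B\|_p^p\ge2\|A\|_p^p+2\|B\|_p^p$.
5. **Range finding** [HMT11, Theorem 10.5]. Let $F$ be real and $k\ge2$. Let $\Omega$ be Gaussian with $2k+1$ columns, and let $P$ project onto the range of $F\Omega$. Then $\mathbb E\|(I-P)F\|_F$ is at most $\sqrt2$ times the Frobenius distance from $F$ to the matrices of rank at most $k$.
6. **Relative entropy.** For probability measures $\alpha,\beta$ and an event $E$, we have $\alpha(E)\log(1/\beta(E))\le \mathrm{KL}(\alpha\|\beta)+1$. If $\beta$ is a product measure, then $\mathrm{KL}(\alpha\|\beta)$ is at least the sum of the divergences of the marginals.

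## 3. Lower Bounds

### 3.1. Adding and Removing One Spike

We begin with two lemmas about a fixed list of measurements. Let $P_1,\dots,P_q$ be real $n\times n$ matrices. Write $P(z)=\sum_tz_tP_t$, and assume that
$$\|P(z)\|_F\le\|z\|\quad\text{for all }z. \tag{3.1}$$
For $\lambda>0$ and independent Gaussian vectors $u,v$, let $X=\lambda(u^TP_tv)_{t\le q}$. Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^q$. Define
$$Z_j(w)=\mathbb E\,\varphi(w-X_1-\dots-X_j),\qquad \mu(w)=\frac{\mathbb E[X\varphi(w-X)]}{Z_1(w)}.$$
Thus $\mu(w)$ is the posterior mean of $X$, given that $X$ plus Gaussian noise equals $w$.

**Lemma 3.1.** *For every $w$, we have $Z_0(w)Z_2(w)\ge Z_1(w)^2e^{-\|\mu(w)\|^2}$.*

*Proof.* We have $\varphi(w)\varphi(w-x-x')=\varphi(w-x)\varphi(w-x')e^{-\langle x,x'\rangle}$. Hence $Z_0Z_2/Z_1^2$ is the expectation of $e^{-\langle x,x'\rangle}$ over two independent posterior samples. Apply Jensen's inequality. ∎

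**Lemma 3.2.** *If $\lambda^2\le1/8$, $\lambda^2\|w\|\le1/8$, and $\lambda\|P(w)\|\le1/2$, then*
$$\|\mu(w)\|\le8\lambda^2\big(\|w\|+\sqrt{2q}\big).$$

*Proof.* For $z\in\mathbb C^q$, put
$$H(z)=\lambda\begin{pmatrix}0&P(z)\\P(z)^T&0\end{pmatrix}.$$
On the convex domain $\|H(\operatorname{Re}z)\|<1$, the function $\mathbb Ee^{z^TX}$ is holomorphic and its square is $1/\det(I-H(z))$. It therefore has a holomorphic logarithm $\psi$ with $\psi(0)=0$. Since $X$ is real and symmetrically distributed, $\psi$ is even and $\psi(\bar z)=\overline{\psi(z)}$. In particular, $\nabla\psi(0)=0$, and $\psi(i\xi)$ is real for real $\xi$.

Suppose $\|H(\operatorname{Re}z)\|\le1/2$. The Hermitian part of $I-H(z)$ is then at least $I/2$, so $C=(I-H(z))^{-1}$ has norm at most 2. By (3.1),
$$|\nabla^2\psi(z)[h,h']|=\tfrac12\big|\operatorname{tr}\big(CH(h)CH(h')\big)\big|\le4\lambda^2\|h\|\|h'\|.$$

Write $\psi(w+i\xi)=a(\xi)+i\theta(\xi)$ with $a,\theta$ real. Then $a$ is even, $\theta$ is odd, and $\theta(\xi)=\operatorname{Im}\big(\psi(w+i\xi)-\psi(i\xi)\big)$. The Hessian bound gives
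$$\|\nabla\psi(w+i\xi)\|\le4\lambda^2(\|w\|+\|\xi\|),\qquad\|\nabla\theta\|\le4\lambda^2\|w\|,\qquad\|\nabla^2a\|\le\tfrac12 .$$

Let $\nu$ be the probability measure with density proportional to $e^{a(\xi)-\|\xi\|^2/2}$. It is symmetric, so $\xi$ and $\theta$ have mean zero under $\nu$. Fact 1 with $\alpha=1/2$ yields $\mathbb E_\nu\|\xi\|^2\le2q$ and $\mathbb E_\nu\theta^2\le32\lambda^4\|w\|^2\le1/2$. Hence $\mathbb E_\nu e^{i\theta}=\mathbb E_\nu\cos\theta\ge1/2$.

Finally, we use the Hubbard–Stratonovich identity $e^{-\|x\|^2/2}=\mathbb E_\xi e^{i\xi^Tx}$ for Gaussian $\xi$. It gives
$$\mathbb E\,e^{w^TX-\|X\|^2/2}=\mathbb E_\xi\, e^{\psi(w+i\xi)}.$$
The logarithmic gradient of the left side is $\mu(w)$. Since $|e^{\psi(w+i\xi)}|\le e^{\psi(w)}$, we may differentiate the right side under the expectation. Thus
$$\mu(w)=\frac{\mathbb E_\nu[e^{i\theta}\,\nabla\psi(w+i\xi)]}{\mathbb E_\nu e^{i\theta}},$$
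and the estimates above prove the lemma. ∎

### 3.2. Rank Testing in Noise

For independent Gaussian matrices $G\in\mathbb R^{n\times n}$ and $U,V\in\mathbb R^{n\times j}$, let
$$M_j=G+\lambda UV^T. \tag{3.2}$$

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $1000\le R<n$ and $\lambda>0$, and suppose*
$$q\le c\min\Big\{\frac{R}{\lambda^2\log n},\ \frac1{\lambda^4}\Big\}.$$
*For any algorithm making $q$ adaptive linear measurements, its output distributions on $M_{R-1}$ and $M_{R+1}$ have total variation distance at most $1/6$.*

*Proof.* We may fix the algorithm's randomness and assume $1\le q\le n^2$. In particular, $\lambda^4\le c$. By Gram–Schmidt, we may also assume that its queries $Q_1,\dots,Q_q$ are orthonormal.

The answer vector $y\in\mathbb R^q$ determines the queries, and we write $\mathcal Q(A)=(\langle Q_t,A\rangle)_{t\le q}$. Given $U$, $V$, and the earlier answers, $g_t=\langle Q_t,G\rangle$ is standard normal. So on input $M_j$, the density of $y$ is
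$$\pi_j(y)=\mathbb E_{U,V}\,\varphi\big(y-\lambda\mathcal Q(UV^T)\big),$$
where $\mathcal Q$ is fixed by $y$ inside the expectation. We will show that
$$\int\sqrt{\pi_{R-1}\pi_{R+1}}\,dy\ge0.99. \tag{3.3}$$
This bounds the total variation distance by $\sqrt{1-0.99^2}<1/6$.

**Separating the heavy directions.** Fix $y$. Put $k=\lfloor R/1000\rfloor$, $r=R-2k$, and $\tau=q/k$. Let $S$ and $S'$ be spanned by the top $k$ eigenvectors of $\sum Q_tQ_t^T$ and $\sum Q_t^TQ_t$, respectively. Both sums have trace $q$, so their restrictions to $S^\perp$ and $S'^\perp$ have norm at most $\tau$.

Let $P_t=\Pi_{S^\perp}Q_t\Pi_{S'^\perp}$, where $\Pi$ denotes orthogonal projection. These matrices satisfy (3.1) and the hypothesis of Fact 3. We use them to define $X$, $Z_j$, and $\mu$ as in Section 3.1. For small $c$,
$$\sqrt{2\tau\log(2000n)}\le\frac1{4\lambda}. \tag{3.4}$$

Let $T$ be the $2k\times j$ Gaussian matrix consisting of the coordinates of $U$ along $S$ and of $V$ along $S'$. Put $\Sigma=TT^T$ and $O=T^T\Sigma^{-1/2}$. Choose a uniformly random orthonormal basis $e_1,\dots,e_{j-2k}$ of $\ker T$, and set $u_i=Ue_i$ and $v_i=Ve_i$. Then
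$$UV^T=(UO)(VO)^T+\sum_{i\le j-2k}u_iv_i^T.$$
The remaining coordinates of $U$ and $V$ are independent of $T$, and $TO=\Sigma^{1/2}$. Rotational invariance therefore gives two properties under the Gaussian law of $U,V$:

- The pairs $(u_i,v_i)$ are independent standard Gaussians on $S^\perp\times S'^\perp$, and are independent of $(\Sigma,UO,VO)$.
- The law of $(UO,VO)$ given $\Sigma$ does not depend on $j$.

The matrix $\Sigma$ has the Wishart density
$$f_j(\Sigma)=\frac{\det(\Sigma)^{(j-2k-1)/2}\,e^{-\operatorname{tr}\Sigma/2}}{2^{kj}\,\pi^{k(2k-1)/2}\prod_{i=0}^{2k-1}\Gamma\big(\frac{j-i}2\big)}.$$
Hence $\sqrt{f_{R-1}f_{R+1}}=\kappa f_R$ for a constant $\kappa$. The Gamma factors telescope to $\kappa^2=a_r/a_R$, where $a_j=\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$. The number $\sqrt2a_j$ is the mean length of a Gaussian vector in $\mathbb R^j$, so it lies in $[\sqrt{j-1},\sqrt j]$. Thus $\kappa\ge((r-1)/R)^{1/4}\ge0.999$.

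**Comparing three consecutive ranks.** Still fixing $y$, define
$$w=y-\lambda\mathcal Q\Big((UO)(VO)^T+\sum_{i<r}u_iv_i^T\Big).$$
Its law given $\Sigma$ is the same for $j=R-1,R,R+1$. Averaging over the zero, one, or two omitted spikes gives
$$\pi_{R-1+\ell}(y)=\int f_{R-1+\ell}(\Sigma)\,\mathbb E[Z_\ell(w)\mid\Sigma]\,d\Sigma\qquad(\ell=0,1,2).$$
By Cauchy–Schwarz and Lemma 3.1,
$$\sqrt{\pi_{R-1}(y)\pi_{R+1}(y)}\ge\kappa\int f_R(\Sigma)\,\mathbb E\big[Z_1(w)e^{-\|\mu(w)\|^2/2}\mid\Sigma\big]\,d\Sigma .$$
The integral on the right equals $\mathbb E\big[\varphi(y-\lambda\mathcal Q(UV^T))\,e^{-\|\mu(w)\|^2/2}\big]$ at rank $R$. Integrating over $y$, we obtain
$$\int\sqrt{\pi_{R-1}\pi_{R+1}}\,dy\ge\kappa\,\mathbb E\,e^{-\|\mu(w)\|^2/2},\qquad w=g+\lambda\mathcal Q(u_rv_r^T). \tag{3.5}$$
The expectation in (3.5) refers to an actual run of the algorithm on $M_R$, followed by the choice of the basis $(e_i)$. We show that in this experiment each of the following events has probability at least $0.999$:
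$$\|g\|^2\le1000q,\qquad\|P(g)\|\le\frac1{4\lambda},\qquad\|\mathcal Q(u_rv_r^T)\|\le\frac1{4\lambda^2}. \tag{3.6}$$
The first follows from Markov's inequality.

**The second event.** Let $H_t=\begin{pmatrix}0&Q_t\\Q_t^T&0\end{pmatrix}$ and fix $\beta>0$. Applying Fact 3 conditionally at each query gives
$$\mathbb E\operatorname{tr}\exp\Big(\beta\sum_tg_tH_t-\frac{\beta^2}2\sum_tH_t^2\Big)\le2n.$$
So with probability at least $0.999$,
$$\sum_tg_tH_t\preceq\frac\beta2\sum_tH_t^2+\frac{\log(2000n)}\beta I.$$
This matrix inequality may be restricted to any subspace, including the random subspace $S^\perp\oplus S'^\perp$. There it gives $\|P(g)\|\le\beta\tau/2+\log(2000n)/\beta$. Take $\beta=\sqrt{2\log(2000n)/\tau}$ and use (3.4).

**The third event.** First fix $y$ and let $u,v,\xi$ be fresh Gaussian vectors. Let $C$ have columns $P_tv$. Given $v$, the lengths of $C^Tu=(u^TP_tv)_t$ and $C\xi=P(\xi)v$ have the same distribution.

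Put $a=1/(10\lambda)$. By Facts 2 and 3, outside an event of probability $3e^{-a^2/2}$ we have
$$\|P(\xi)v\|\le\|P(\xi)\|_F+a\|P(\xi)\|,\qquad\|P(\xi)\|_F\le\sqrt q+a,\qquad\|P(\xi)\|\le\frac1{4\lambda}+a.$$
For small $c$, these imply $\|P(\xi)v\|\le1/(4\lambda^2)$. So for fixed $y$, under the Gaussian law of $U,V$, the third event fails with probability at most $e^{-1/(400\lambda^2)}$.

We now pass to the posterior law of $(U,V)$ given $y$. Let $D(y)$ be its relative entropy with respect to the Gaussian law. Since $\mathbb Ey_t^2\le1+\lambda^2n^2R\le1+n^3$, the Gaussian maximum entropy bound gives
$$\mathbb E D(y)=I(U,V;y)\le\tfrac q2\log(1+n^3)\le2q\log n.$$
The $r$ pairs $(u_i,v_i)$ are independent under the Gaussian law. Under the posterior they are exchangeable, because the basis is uniformly random. By data processing and Fact 6, the two laws of $(u_r,v_r)$ have relative entropy at most $D(y)/r$. By Fact 6 again, the third event fails with probability at most
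$$400\lambda^2\Big(\frac{2q\log n}r+1\Big)\le400(4c+\sqrt c)\le0.001.$$

**Finishing the proof.** When (3.6) holds, (3.1) gives $\lambda\|P(w)\|\le1/2$. Also, $\lambda^2\|w\|\le\sqrt{1000c}+\lambda/4$. Lemma 3.2 then gives $\|\mu(w)\|=O(c^{1/4})$. For small $c$, the right side of (3.5) is at least $0.999\cdot0.997\cdot0.999$, which proves (3.3). ∎

### 3.3. Approximating Schatten Norms

We now choose $\lambda$ so that the spikes and the noise contribute comparably to the norm.

**Theorem 3.4.** *For every real $p>2$ there is $\varepsilon_p>0$ such that, for $1/n\le\varepsilon\le\varepsilon_p$, estimating $\|M\|_p$ within a factor $1\pm\varepsilon$ requires $\Omega(q^*/\log n)$ adaptive linear measurements.*

*Proof.* Let $R=\lfloor c_p/\varepsilon\rfloor$ for a small constant $c_p$, and take $\varepsilon_p=c_p/1000$. Then $1000\le R\le c_pn$. Set
$$h=\sqrt n\,(n/R)^{1/p},\qquad\lambda=h/n,\qquad f(M)=\|M\|_p^p.$$
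A spike is symmetrically distributed and satisfies $\mathbb E\|\lambda uv^T\|_p^p\ge h^p$. So Fact 4 gives
$$\mathbb Ef(M_{R+1})\ge\mathbb Ef(M_{R-1})+2h^p.$$

For $j=R\pm1$, let $\Lambda=\max(\|G\|,\|U\|,\|V\|)/\sqrt n$. Every fixed moment of $\Lambda$ is bounded, and
$$\|M_j\|\le(\Lambda+\Lambda^2)h,\qquad\|M_j\|_p\le2(\Lambda+\Lambda^2)R^{1/p}h.$$
Thus $\mathbb Ef(M_j)=O(Rh^p)$. Moreover, $\|\nabla f(M)\|_F^2=p^2\|M\|_{2p-2}^{2p-2}\le p^2\|M\|^{p-2}f(M)$. Apply Fact 1 in the variables $(G,U,V)$. Since $\lambda^2n=h^2/n\ge1$, we get
$$\operatorname{Var}f(M_j)\le\mathbb E\big[(1+2\lambda^2n\Lambda^2)\|\nabla f(M_j)\|_F^2\big]=O\Big(\frac Rn\,h^{2p}\Big).$$

For small $c_p$, each $f(M_j)$ is therefore within $h^p/2$ of its mean with probability $0.95$. On these events, the two norms are separated by a factor $1+\Omega(1/R)$, with a hidden constant independent of $c_p$. Hence, for small $c_p$, thresholding a $(1\pm\varepsilon)$-estimate distinguishes the inputs with advantage at least $2(2/3-0.05)-1>1/6$.

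Finally, $\lambda^2R=(R/n)^{1-2/p}\le1$, so $\lambda^{-4}\ge R/\lambda^2$. Also, $R/\lambda^2=n^{1-2/p}R^{1+2/p}=\Theta(q^*)$. Theorem 3.3 completes the proof. ∎

## 4. Upper Bounds

Replace $M$ by the symmetric matrix $A=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, which has $\|A\|_p^p=2\|M\|_p^p$, and let $n$ now denote the dimension of $A$. A query to $A$, even with complex vectors, costs $O(1)$ real queries to $M$.

Until the last step, we assume $\|A\|_p^p\le n$ and aim for additive error $\varepsilon n$. The assumption implies $\|A\|_F^2\le n$. For a scale $s>0$, put
$$B=A/\sqrt s,\qquad K=B(B+iI)^{-1},\qquad Y=Y_s=K^*K=A^2(A^2+sI)^{-1},$$
$$d=n/s\ge\|B\|_F^2,\qquad N=n/s^{p/2}\ge\|B\|_p^p.$$

Let $m=\lceil C\log n\rceil$ for a large constant $C$. All scales, accuracies, and sketch sizes below lie between $n^{-O(1)}$ and $n^{O(1)}$, with exponents depending only on $p$. We call a quantity *negligible* if it is at most $n^{O(1)}e^{-\Omega(m)}$.

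### 4.1. Sketching the Resolvent

**Lemma 4.1.** *Let $t\ge4(1+d)$ be an integer with $t=n^{O(1)}$, and put $\rho=9/t$. There is a random matrix $\widehat K$ with these properties.*

1. *Once its randomness is fixed, any product $\widehat Kx$ can be computed with $O(tm)$ queries.*
2. *$\mathbb E\widehat K=K(I-E)$, where $E$ is a polynomial in $B$ of negligible norm.*
3. *The error $\Delta=\widehat K-\mathbb E\widehat K$ satisfies, for all complex matrices $X,W$,*
$$\mathbb E|\operatorname{tr}(\Delta X)|^2\le\rho\|KX\|_F^2,\qquad\mathbb E\|W\Delta X\|_F^2\le\rho\|W\|_F^2\|KX\|_F^2. \tag{4.1}$$

*Proof.* Let $\eta=1/t$ and $J=tm$. Draw independent Gaussian vectors $g_j$, and define
$$L_0=0,\qquad L_{j+1}=(1-\eta)L_j-i\eta\,g_jg_j^TB(I-L_j),\qquad\widehat K=L_J.$$
Computing $L_{j+1}x$ from $L_jx$ takes the single query $g_j^TB(x-L_jx)$. This proves the first property.

Put $D=(1-\eta)I+i\eta B$. Then $\|D\|^2\le1-\eta$, and $\mathbb EL_{j+1}=D\,\mathbb EL_j-i\eta B$. Hence $\mathbb EL_j=K(I-D^j)$, which proves the second property. It also gives $B(I-\mathbb EL_j)=(iI+BD^j)K$.

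For any constant in place of $\rho$, the first inequality in (4.1) implies the second, by summing over the entries of $W\Delta X$. Let $\rho_j$ be the best constant in the first inequality for $\Delta_j=L_j-\mathbb EL_j$, so that $\rho_0=0$. We have
$$\Delta_{j+1}=D\Delta_j-i\eta(g_jg_j^T-I)B(I-L_j).$$
The second term has mean zero given the past, and $\mathbb E|\operatorname{tr}((gg^T-I)W)|^2\le2\|W\|_F^2$ for every $W$. Therefore
$$\begin{aligned}\rho_{j+1}&\le(1-\eta)\rho_j+2\eta^2\big(2+2d(1-\eta)^j+d\rho_j\big)\\&\le(1-\eta/2)\rho_j+4\eta^2+\eta(1-\eta/2)^j,\end{aligned}$$
where we used $\eta d\le1/4$. It follows that $\rho_J\le8\eta+m(1-\eta/2)^{J-1}\le9\eta$. ∎

Take independent copies $\widehat K_1,\widehat K_2,\dots$, and conjugate the odd-numbered ones entrywise. The conjugated copies also satisfy (4.1). For $1\le j\le m$, define
$$F=\widehat K_1\widehat K_2\cdots\widehat K_{2j},\qquad F'=B\widehat K_2\cdots\widehat K_{2j}.$$
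Since $BK=(B-iI)Y$, both $\mathbb E\operatorname{Re}\operatorname{tr}F$ and $\mathbb E\operatorname{Re}\operatorname{tr}(iF')$ equal $\operatorname{tr}Y^j$ up to negligible error.

**Lemma 4.2.** *Suppose also that $t\ge36m(1+d)$. Put $\sigma=2d$ if $j<m$, and $\sigma=3N$ if $j=m$. Then $\mathbb E\|F'\|_F^2\le2\sigma$, and both $\operatorname{tr}F$ and $\operatorname{tr}F'$ have variance at most $4m\rho\sigma$.*

*Proof.* Let $\tau_\ell=\operatorname{tr}(B^2Y^{\ell-1})\ge\operatorname{tr}Y^\ell$. An eigenvalue $x$ of $B$ contributes at most $\min(x^2,x^{2\ell})$ to $\tau_\ell$. So $\tau_\ell\le d$ always, and $\tau_\ell\le N$ when $2\ell\ge p$. Define
$$\Phi=\sum_{a\ge1}\ \sum_{\substack{\ell_1+\dots+\ell_a=2j\\ \ell_i\ge1}}\rho^{a-1}\tau_{\ell_1}\cdots\tau_{\ell_a}.$$

Expand each random factor as its mean plus its error. The resulting terms are orthogonal in expectation. In a term of $F'$, apply the second inequality in (4.1) to each error, from left to right. This cuts the term into deterministic blocks, at a cost of $\rho$ per cut. A block of length $\ell$ has squared Frobenius norm at most $\tau_\ell$, apart from the factors $I-E$, which together cost at most a factor 2. Hence $\mathbb E\|F'\|_F^2\le2\Phi$.

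For either trace, consider a term with at least one error. Rotate its first error to the front, apply the first inequality in (4.1), and continue as before. The term is determined by the position of that error and the block lengths. So the variance is at most $2j\cdot2\rho\Phi\le4m\rho\Phi$.

It remains to show $\Phi\le\sigma$. There are at most $(2m)^{a-1}$ compositions with $a$ parts, and $2m\rho d\le1/2$. Thus $\Phi\le2d$. In the same way, compositions with a part of size at least $p/2$ contribute at most $2N$. When $j=m$, every other composition has more than $4m/p$ parts, and these contribute at most $4d\,2^{-4m/p}\le N$. ∎

### 4.2. Trace Estimation at One Scale

**Lemma 4.3.** *For $n^{-O(1)}\le\delta\le1$, we can estimate $\operatorname{tr}Y^j$ within $\pm\delta N$, with failure probability at most $1/n$, using any of the following numbers of queries:*

- *(a) $\widetilde O\big((1+d)(1+d/(\delta N)^2)\big)$, if $j<m$;*
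- *(b) $\widetilde O\big((1+d)(1+1/(\delta^2N))\big)$, if $j=m$;*
- *(c) $\widetilde O\big((1+N)(1+d+1/(\delta^2N))\big)$, if $j=m$.*

*Proof.* Success probability $2/3$ suffices, since we can take the median of $O(\log n)$ runs.

For (a) and (b), take $t=\lceil36m(1+d)\rceil$. Draw $F'$ and a Gaussian vector $g$, and compute $\operatorname{Re}(i\,g^TF'g)$. This costs $\widetilde O(1+d)$ queries, because the leftmost factor $B$ needs only one. The bias is negligible, and the variance is at most $\operatorname{Var}(\operatorname{tr}F')+2\mathbb E\|F'\|_F^2\le5\sigma$. Average $O(1+\sigma/(\delta N)^2)$ independent samples.

For (c), take $t=\lceil36m(1+d)+C'm/(\delta^2N)\rceil$ for a large constant $C'$, and draw a single $F$. By Lemma 4.2, $\operatorname{Re}\operatorname{tr}F$ is within $\delta N/2$ of $\operatorname{tr}Y^m$ with probability $0.9$. We claim that $F$ is close to a matrix of low rank.

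Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalues in $[-1/2,1/2]$. Then $\operatorname{rank}(I-\Pi)\le2^pN$ and $\|K\Pi\|^2\le1/5$. Put $F_0=(\Pi\widehat K_1)\cdots(\Pi\widehat K_{2m})$. Inserting the projections one at a time shows that $\operatorname{rank}(F-F_0)\le2^{p+1}mN$. By (4.1), for every $X$,
$$\mathbb E\|K\Pi\widehat K_iX\|_F^2\le(\tfrac14+\rho d)\|KX\|_F^2\le\tfrac12\|KX\|_F^2,\qquad\mathbb E\|\Pi\widehat K_1X\|_F^2\le(2+\rho n)\|KX\|_F^2.$$
Hence $\mathbb E\|F_0\|_F^2\le(2+\rho n)\,d\,2^{1-2m}$, which is negligible.

View $F$ as a real $2n\times2n$ matrix, whose trace is twice the real part of the complex trace. Apply Fact 5 with $k=O(m(1+N))$. With probability $0.9$, the resulting projection $P$ makes $\|(I-P)F\|_F$ negligible, and hence also $\operatorname{tr}((I-P)F)$. We compute $\operatorname{tr}(PF)$ exactly by applying $F$ to an orthonormal basis of the range of $P$. In total we use $O(k)$ products with $F$, each costing $O(tm^2)$ queries. ∎

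### 4.3. Combining the Scales

**Theorem 4.4.** *Fix a real $p>2$ and let $1/n\le\varepsilon\le1/8$. Then $\widetilde O(q^*+n\varepsilon^{-2/p})$ $\mathsf{u^TMv}$ queries suffice to estimate $\|M\|_p$ within a factor $1\pm\varepsilon$. If $p$ is even, then $\widetilde O(q^*+n^{1-1/(p-1)}\varepsilon^{-2/(p-1)})$ queries suffice.*

*Proof.* Applying the Beta integral to each eigenvalue gives
$$\|A\|_p^p=\gamma\int_0^\infty s^{p/2-1}\operatorname{tr}Y_s^m\,ds,\qquad\gamma=\frac{\Gamma(m)}{\Gamma(p/2)\Gamma(m-p/2)}=O(m^{p/2}). \tag{4.2}$$
We split the integral at a point $s_0\le n^{2/p}$, chosen below. Let $\delta$ be a small constant times $\varepsilon/m^{p/2+1}$.

**Scales above $s_0$.** Since $\|A\|^2\le n^{2/p}$, the range $s\ge2n^{2/p}$ contributes negligibly. Starting at $s_0$, cover the rest by $O(\log n)$ consecutive intervals $[a,2a]$.

The integrand is holomorphic and bounded by $n^{O(1)}$ on the disc $|s-3a/2|\le a$. So its Taylor polynomial of degree $2m-1$ has negligible error on $[a,2a]$. The $m$-point Gauss–Legendre rule is exact for this polynomial and has positive weights summing to $a$. Its error on the integrand is therefore negligible too.

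At each quadrature node, estimate $\operatorname{tr}Y_s^m$ within $\delta N=\delta n/s^{p/2}$. The error is at most $\gamma\delta n$ per interval, and at most $\varepsilon n/4$ in total. At every node, $d$ and $N$ are $\Omega(1)$, and $d=n^{1-2/p}N^{2/p}$. There are two cases.

- If $N\ge1/\varepsilon$, use Lemma 4.3(b). The cost is $\widetilde O(d+d/(\varepsilon^2N))=\widetilde O(n/s_0+q^*)$.
- If $N<1/\varepsilon$, use Lemma 4.3(c). The cost is $\widetilde O(Nd+\varepsilon^{-2})=\widetilde O(q^*)$, since $\varepsilon=\Omega(1/n)$.

**Scales below $s_0$, for general $p$.** Take $s_0=(\varepsilon/4\gamma)^{2/p}$. This part of (4.2) is at most $\gamma ns_0^{p/2}=\varepsilon n/4$, and we discard it. Here $n/s_0=\widetilde O(n\varepsilon^{-2/p})$.

**Scales below $s_0$, for even $p$.** Write $p=2\ell$. We use the identity
$$\gamma\int_0^{s_0}s^{\ell-1}\operatorname{tr}Y_s^m\,ds=s_0^\ell\sum_{j=\ell}^{m-1}\binom{j-1}{\ell-1}\operatorname{tr}Y_{s_0}^j.$$
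To verify it, note that both sides tend to zero with $s_0$. Differentiate the right side using $s\,\partial_sY_s=Y_s^2-Y_s$. The sum telescopes to $(m-1)\binom{m-2}{\ell-1}s_0^{\ell-1}\operatorname{tr}Y_{s_0}^m$, and $(m-1)\binom{m-2}{\ell-1}=\gamma$.

Take $s_0=(\varepsilon^2n)^{1/(p-1)}$, so that $d=\varepsilon^2N^2$ at this scale. Lemma 4.3(a) estimates every trace in the sum within $\delta N$ at cost $\widetilde O(n/s_0)$. The coefficients sum to at most $m^\ell$, so the total error is at most $\varepsilon n/4$. Here $n/s_0=n^{1-1/(p-1)}\varepsilon^{-2/(p-1)}$.

**Removing the normalization.** By rescaling, given any $b\ge\|A\|_p^p$, we can estimate $\|A\|_p^p$ within $\pm\varepsilon b$. For Gaussian $g,g'$, the variable $(g^TAg')^2$ has mean $\|A\|_F^2$ and second moment at most $9\|A\|_F^4$. So $O(1)$ queries give, with probability $0.9$, a value $b$ between $\|A\|_F^p$ and $(2\|A\|_F)^p$. If $b=0$, output zero.

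Otherwise, run the estimator, and halve $b$ and repeat whenever the estimate is below $b/4$. This preserves $b\ge\|A\|_p^p$. The process stops within $O(\log n)$ steps, because $\|A\|_p\ge\|A\|_F/\sqrt n$. At that point $\|A\|_p^p\ge b/8$, so the relative error is at most $8\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/8$ and taking a $p$th root finishes the proof. ∎

*Proof of Theorem 1.1.* We have $n\varepsilon^{-2/p}\le q^*$ exactly when $\varepsilon\le n^{-2/p}$. Likewise, $n^{1-1/(p-1)}\varepsilon^{-2/(p-1)}\le q^*$ exactly when $\varepsilon\le n^{-1/(p+1)}$. Combine Theorems 3.4 and 4.4. ∎

## 5. Conclusion

We determined, up to logarithmic factors, the adaptive query complexity of Schatten $p$-norms for $p>2$ in the accuracy ranges of Theorem 1.1. In those ranges, general linear measurements save at most logarithmic factors over $\mathsf{u^TMv}$ queries.

Our two bounds do not meet for larger $\varepsilon$, and we make no claim of optimality there. We also do not know whether the factor $\log n$ in Theorem 3.3 can be removed. Finally, our proofs assume exact real arithmetic. It would be interesting to obtain the same bounds for inputs and queries with $O(\log n)$ bits per entry.
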